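\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathrm{T}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Wasserstein Gradient Flows on the Line\\
  via Maxima of Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Wasserstein Gradient Flows via Maxima of Samples}
\institute{}

\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Hertrich, Beinert,
Gr\"af and Steidl: an absolutely continuous curve in $\P_2(\R)$ whose quantile
functions solve a subgradient equation in $L_2((0,1))$ is a Wasserstein
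gradient flow. We test the continuity equation with the maximum of $n$
independent samples. As $n$ varies, this produces all moments of the identity
$\partial_t Q = v\circ Q$ between quantile function and velocity field, and the
density of the polynomials finishes the argument. Atoms need no separate
treatment, and no theorem on curves in Wasserstein spaces is used. As an
application, we recover the explicit flow of the distance kernel discrepancy
towards a Dirac measure and prove its uniqueness directly.

\keywords{Wasserstein gradient flows \and Quantile functions \and
Order statistics \and Maximum Mean Discrepancy.}
\end{abstract}

\section{Introduction}
Many evolutions of probability measures are steepest descents of an energy in
the Wasserstein metric. The general theory is developed in the monographs of
Ambrosio, Gigli and Savar\'e \cite{AGS} and of Santambrogio \cite{San}.
It is often convenient to transfer such a flow to a Hilbert space of random
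variables. This has been done in any dimension for totally convex
functionals \cite{CSS} and, using the superposition principle, for curves of
maximal slope \cite{FKS}. On the real line, the quantile function is a
canonical choice of random variable. It has been applied to sticky particles
\cite{NS}, to the Newtonian interaction energy \cite{BCDP} and to the maximum
mean discrepancy (MMD) with the negative distance kernel \cite{DSBHS,HBGS}.

The main theorem of Hertrich, Beinert, Gr\"af and Steidl \cite[Thm~2]{HBGS}
justifies this transfer on the line for arbitrary functionals. Its difficulty
lies in the identity
\begin{equation}\label{eq:key}
  \partial_t Q_{\gamma(t)} = v_t\circ Q_{\gamma(t)}
\end{equation}
for the quantile functions of a curve $\gamma$ with velocity field $v_t$.
For smooth positive densities, it follows by differentiating the distribution
function, see, e.g., \cite[Lem.~6.3]{Cont}. But the flows of interest create
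atoms and have discontinuous velocities. In \cite{HBGS}, the identity is
deduced from the first order approximation of $\gamma(t+h)$ by
$(\Id+hv_t)_\#\gamma(t)$ in \cite[Prop.~8.4.6]{AGS}. As written, this deduction
needs $\Id+hv_t$ to be monotone. The later proof by Duong, Stein, Beinert,
Hertrich and Steidl \cite[Thm~3.5]{DSBHS} starts from the same proposition and
adds an appendix for the non-monotone case. For curves that are absolutely
continuous in the metric sense, \eqref{eq:key} was already known from the work
of Gangbo, Nguyen and Tudorascu \cite{GNT}, see also Amsaad and Tudorascu
\cite{AT}.

In this paper, we read off \eqref{eq:key} directly from the continuity
equation. The idea is that the largest of $n$ particles moving with the field
$v_t$ again moves with $v_t$. Ties do no harm, because particles at the same
place have the same velocity. For independent particles with law $\gamma(t)$,
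taking expectations gives \eqref{eq:key} integrated against $s^{n-1}$, and
these monomials span a dense subspace of $L_2((0,1))$. The last step is
borrowed from the classical result that expected maxima determine a
distribution, see Hoeffding \cite{Hoe}, Chan \cite{Chan} and Konheim
\cite{Kon}. We are not aware of an earlier use of this device for the
continuity equation. Our contribution is this proof; the statements themselves
are known. The only fact taken from optimal transport is the description of
optimal plans on the line.

\paragraph{Outline of the paper.}
Section~\ref{sec:wgf} fixes the definitions. Section~\ref{sec:line} contains
the whole proof of the main theorem. The discrepancy is defined in
Section~\ref{sec:discr}, and its flow towards a Dirac measure is determined in
Section~\ref{sec:mmd}. Two examples follow in Section~\ref{sec:ex}, and
Section~\ref{sec:conc} concludes.

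\section{Wasserstein Gradient Flows}\label{sec:wgf}
We use the definitions of \cite{HBGS}, written for dimension one. Let
$\P_2(\R)$ be the set of Borel probability measures on $\R$ with finite second
moment, and let $T_\#\mu$ be the image of $\mu$ under a map $T$. The squared
\emph{Wasserstein distance} $W_2^2(\mu,\nu)$ is the minimum of
$\int|x-y|^2\,\d\pi$ over all probability measures $\pi$ on $\R^2$ with
marginals $\mu$ and $\nu$. We write $\Gamma^{\opt}(\mu,\nu)$ for the set of
minimizers. A \emph{geodesic} is a curve $\gamma\colon[0,1]\to\P_2(\R)$ with
$W_2(\gamma(a),\gamma(b))=|a-b|\,W_2(\gamma(0),\gamma(1))$ for all $a,b$.
A functional $\F\colon\P_2(\R)\to(-\infty,\infty]$ is \emph{convex along
geodesics} if any two measures at which it is finite are joined by a geodesic
with
\[
  \F(\gamma(t))\le(1-t)\,\F(\gamma(0))+t\,\F(\gamma(1)),\qquad t\in[0,1].
\]

Let $L_{2,\mu}$ be the space of square $\mu$-integrable functions. The
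\emph{regular tangent space} $\T_\mu\P_2(\R)$ is the closure in $L_{2,\mu}$ of
\[
  \{c\,(T-\Id):\ c>0,\ (\Id,T)_\#\mu\in\Gamma^{\opt}(\mu,T_\#\mu)\}.
\]
A function $\xi\in L_{2,\mu}$ belongs to the \emph{reduced Fr\'echet
subdifferential} $\partial\F(\mu)$ if $\F(\mu)<\infty$ and
\begin{equation}\label{eq:subdiff}
  \F(\nu)-\F(\mu)\ge\inf_{\pi\in\Gamma^{\opt}(\mu,\nu)}
  \int_{\R^2}\xi(x)\,(y-x)\,\d\pi(x,y)+o(W_2(\mu,\nu)),
  \qquad\nu\in\P_2(\R).
\end{equation}

A curve $\gamma\colon(0,\infty)\to\P_2(\R)$ is \emph{locally absolutely
continuous} if it has a \emph{velocity field}. This is a Borel function
$(t,x)\mapsto v_t(x)\in\R$ such that $t\mapsto\|v_t\|_{L_{2,\gamma(t)}}$ is
locally integrable and the continuity equation
\begin{equation}\label{eq:CE}
  \int_0^\infty\!\!\int_\R\bigl(\partial_t\varphi+v_t\,\partial_x\varphi\bigr)
  \,\d\gamma(t)\,\d t=0,
  \qquad\varphi\in C_{\mathrm c}^\infty((0,\infty)\times\R),
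\end{equation}
holds. As usual, curves are understood to be weakly continuous, but see
Remark~\ref{rem:cont}. Test functions of product form show that, for
$\varphi\in C_{\mathrm c}^\infty(\R)$, the function
$t\mapsto\int\varphi\,\d\gamma(t)$ is locally absolutely continuous with
\begin{equation}\label{eq:CE1}
  \frac{\d}{\d t}\int_\R\varphi\,\d\gamma(t)=\int_\R\varphi'\,v_t\,\d\gamma(t)
  \qquad\text{for a.e. }t>0.
\end{equation}
The curve is a \emph{Wasserstein gradient flow} of $\F$ if it has a velocity
field with
\begin{equation}\label{eq:wgf}
  v_t\in\T_{\gamma(t)}\P_2(\R)\quad\text{and}\quad
  -v_t\in\partial\F(\gamma(t))\qquad\text{for a.e. }t>0.
\end{equation}
It \emph{starts at} $\mu_0$ if $W_2(\gamma(t),\mu_0)\to0$ as $t\downarrow0$.

\section{Wasserstein Gradient Flows on the Line}\label{sec:line}
Let $\lambda$ be the Lebesgue measure on $(0,1)$. We abbreviate
$L_2\coloneqq L_2((0,1))$ and denote by $\mathcal C\subset L_2$ the convex cone
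of non-decreasing functions. The \emph{distribution function} and the
\emph{quantile function} of $\mu\in\P_2(\R)$ are
\[
  R_\mu(x)\coloneqq\mu((-\infty,x]),\qquad
  Q_\mu(s)\coloneqq\min\{x\in\R:R_\mu(x)\ge s\},\quad s\in(0,1).
\]
Thus $Q_\mu(s)\le x$ if and only if $s\le R_\mu(x)$. The map $\mu\mapsto Q_\mu$
is a bijection from $\P_2(\R)$ onto $\mathcal C$ with inverse
$g\mapsto g_\#\lambda$. We quote the following textbook result, whose
uniqueness part is needed only in Section~\ref{sec:mmd}.

\begin{theorem}[{\cite[Thm~2.18]{Vil}, \cite[Thm~2.9]{San}}]\label{thm:iso}
For $\mu,\nu\in\P_2(\R)$, the plan $(Q_\mu,Q_\nu)_\#\lambda$ is the unique
element of $\Gamma^{\opt}(\mu,\nu)$. In particular,
$W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L_2}$.
\end{theorem}

For $x\in\R^n$, put $\max x\coloneqq\max_i x_i$. The maximum of $n$ independent
uniform variables on $(0,1)$ has the density $ns^{n-1}$, and the non-decreasing
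function $Q_\mu$ commutes with taking maxima. Hence every $\mu$-integrable
function $f$ satisfies
\begin{equation}\label{eq:max}
  \int_{\R^n}f(\max x)\,\d\mu^{\otimes n}(x)
  =n\int_0^1 f(Q_\mu(s))\,s^{n-1}\,\d s.
\end{equation}
This formula leads to the integrated form of \eqref{eq:key}.

\begin{lemma}\label{lem:velocity}
Let $\gamma\colon(0,\infty)\to\P_2(\R)$ be locally absolutely continuous with
velocity field $v_t$, and set $g_t\coloneqq Q_{\gamma(t)}$. Then
\begin{equation}\label{eq:velocity}
  g_b-g_a=\int_a^b v_t\circ g_t\,\d t\quad\text{in }L_2,\qquad 0<a<b.
\end{equation}
\end{lemma}

The integral exists as a Bochner integral. Indeed, $g_t(s)$ is jointly Borel,
since $g_t(s)\le x$ means $s\le R_{\gamma(t)}(x)$, and we have
$\|v_t\circ g_t\|_{L_2}=\|v_t\|_{L_{2,\gamma(t)}}$.

\begin{proof}
Fix $n\ge1$ and write $\gamma_t^n\coloneqq\gamma(t)^{\otimes n}$. By
\eqref{eq:CE1} and the product rule,
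\begin{equation}\label{eq:CEn}
  \int\Phi\,\d\gamma_b^n-\int\Phi\,\d\gamma_a^n
  =\int_a^b\!\!\int\sum_{i=1}^n\partial_i\Phi(x)\,v_t(x_i)
  \,\d\gamma_t^n(x)\,\d t
\end{equation}
holds for $\Phi(x)=\varphi_1(x_1)\cdots\varphi_n(x_n)$ with
$\varphi_i\in C_{\mathrm c}^\infty(\R)$. Since $\sum_i|v_t(x_i)|$ is integrable
with respect to $\d\gamma_t^n\,\d t$, it extends in the usual way to every
smooth $\Phi$ with bounded gradient. Namely, take
$\chi\in C_{\mathrm c}^\infty(\R)$ with $\chi=1$ near $0$ and put
$\chi_r(x)\coloneqq\prod_i\chi(x_i/r)$ for $r=1,2,\dots$ Then \eqref{eq:CEn}
holds for $p\chi_r$ with any polynomial $p$, and hence for $\Phi\chi_r$, because
polynomials are dense in $C^1$ on cubes. As $\Phi$ grows at most linearly, the
gradients of $\Phi\chi_r$ are uniformly bounded, and we may let $r\to\infty$ by
dominated convergence.

Now choose the soft maximum
$\Phi_k(x)\coloneqq\frac1k\log\sum_i\mathrm e^{kx_i}$, which differs from
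$\max x$ by at most $\frac1k\log n$. For every $t$ and every $x\in\R^n$,
\[
  \sum_{i=1}^n\partial_i\Phi_k(x)\,v_t(x_i)
  =\frac{\sum_i\mathrm e^{kx_i}\,v_t(x_i)}{\sum_i\mathrm e^{kx_i}}
  \;\longrightarrow\;v_t(\max x)\qquad\text{as }k\to\infty,
\]
since the weights of the non-maximal $x_i$ tend to zero and all maximal $x_i$
give the same value of $v_t$. These weighted means are bounded by
$\sum_i|v_t(x_i)|$. So dominated convergence turns \eqref{eq:CEn} into
\begin{equation}\label{eq:maxflow}
  \int\max x\,\d\gamma_b^n(x)-\int\max x\,\d\gamma_a^n(x)
  =\int_a^b\!\!\int v_t(\max x)\,\d\gamma_t^n(x)\,\d t.
\end{equation}
By \eqref{eq:max}, this says that both sides of \eqref{eq:velocity} have the
same inner product with $s^{n-1}$. Since $n$ is arbitrary and polynomials are
dense in $L_2$, they are equal. \qed
\end{proof}

For ${\rm F}\colon L_2\to(-\infty,\infty]$, a function $u\in L_2$ belongs to the
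\emph{regular subdifferential} $\partial{\rm F}(g)$ if ${\rm F}(g)<\infty$ and
\[
  {\rm F}(f)-{\rm F}(g)\ge\langle u,f-g\rangle+o(\|f-g\|_{L_2}),\qquad f\in L_2.
\]
We can now prove the main theorem. Part i) puts no convexity or continuity
condition on ${\rm F}$.

\begin{theorem}[{\cite[Thm~2]{HBGS}}]\label{thm:main}
{\rm i)} Consider ${\rm F}\colon L_2\to(-\infty,\infty]$ and
$\F(\mu)\coloneqq{\rm F}(Q_\mu)$. Let $\gamma\colon(0,\infty)\to\P_2(\R)$ be
locally absolutely continuous. Suppose that, for a.e.\ $t>0$, the derivative
$\partial_tQ_{\gamma(t)}(s)$ exists for a.e.\ $s\in(0,1)$ and
\[
  \partial_tQ_{\gamma(t)}\in-\partial{\rm F}(Q_{\gamma(t)}).
\]
Then $\gamma$ is a Wasserstein gradient flow of $\F$.
\\
{\rm ii)} For every convex ${\rm F}\colon\mathcal C\to(-\infty,\infty]$, the
functional $\F(\mu)\coloneqq{\rm F}(Q_\mu)$ is convex along geodesics.
\end{theorem}

\begin{proof}
i) Let $v_t$ be a velocity field of $\gamma$ and $g_t\coloneqq Q_{\gamma(t)}$.
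By Lemma~\ref{lem:velocity} and Lebesgue's differentiation theorem,
$(g_{t+h}-g_t)/h\to v_t\circ g_t$ in $L_2$ as $h\to0$ for a.e.\ $t$. A pointwise
limit and an $L_2$ limit agree almost everywhere, so the assumption gives
$-v_t\circ g_t\in\partial{\rm F}(g_t)$ for a.e.\ $t$. For $\nu\in\P_2(\R)$ and
the optimal plan $\pi\coloneqq(g_t,Q_\nu)_\#\lambda$, this implies
\begin{align*}
  \F(\nu)-\F(\gamma(t))
  &\ge\langle-v_t\circ g_t,\,Q_\nu-g_t\rangle+o(\|Q_\nu-g_t\|_{L_2})\\
  &=\int_{\R^2}-v_t(x)\,(y-x)\,\d\pi(x,y)+o(W_2(\gamma(t),\nu)).
\end{align*}
Thus $-v_t\in\partial\F(\gamma(t))$.

The tangency condition in \eqref{eq:wgf} follows from the well-known fact that
$\T_\mu\P_2(\R)=L_{2,\mu}$ for every $\mu$. To see this, let
$\xi\in C_{\mathrm c}^\infty(\R)$ and $c>\|\xi'\|_\infty$. Then
$T\coloneqq\Id+\xi/c$ is increasing, so $T\circ Q_\mu\in\mathcal C$ and the plan
$(\Id,T)_\#\mu=(Q_\mu,T\circ Q_\mu)_\#\lambda$ is optimal. Hence
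$\xi=c\,(T-\Id)$ is tangent, and such $\xi$ are dense in $L_{2,\mu}$.

ii) Here we argue as in \cite{HBGS}. By Theorem~\ref{thm:iso}, the segment
$(1-t)Q_\mu+tQ_\nu$ in $\mathcal C$ consists of the quantile functions of a
geodesic from $\mu$ to $\nu$, and ${\rm F}$ is convex on it. There is no other
geodesic from $\mu$ to $\nu$, since geodesics in a Hilbert space are
segments. \qed
\end{proof}

\begin{remark}
The substitution in part i) is the one used in \cite{HBGS}. The simplification
lies in Lemma~\ref{lem:velocity}. It replaces the following chain of results,
on which the proofs in \cite{DSBHS,HBGS} depend.
\begin{enumerate}
\item Solutions of \eqref{eq:CE} are absolutely continuous for $W_2$, and such
  curves have a velocity field whose norm is the metric derivative
  \cite[Thm~8.3.1]{AGS}. This uses regularization, the method of
  characteristics and a duality argument.
\item The field of minimal norm is the tangent one \cite[Prop.~8.4.5]{AGS}.
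\item This field satisfies $W_2(\gamma(t+h),(\Id+hv_t)_\#\gamma(t))=o(h)$ for
  a.e.\ $t$ \cite[Prop.~8.4.6]{AGS}. This uses compactness and disintegration
  of rescaled optimal plans.
\item The last estimate carries over to $L_2$, even if $\Id+hv_t$ is not
  monotone \cite[App.~A]{DSBHS}.
\end{enumerate}
None of these steps is used above. In fact, \eqref{eq:velocity} shows that the
velocity field on the line is unique, so no field has to be selected.
\end{remark}

\begin{remark}\label{rem:cont}
Weak continuity is not spelled out in the definition in \cite{HBGS}, and
Theorem~\ref{thm:main} also holds for merely Borel curves solving
\eqref{eq:CE}. In that case, $t\mapsto\int\varphi\,\d\gamma(t)$ agrees almost
everywhere with a locally absolutely continuous function whose derivative is
the right-hand side of \eqref{eq:CE1}. We used only the countably many test
functions $x^m\chi(x/r)$, so \eqref{eq:velocity} holds for all $a,b$ outside one
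null set $N$. In part i), it then suffices to let $h\to0$ along a sequence with
$t+h\notin N$.
\end{remark}

\section{Discrepancies}\label{sec:discr}
Fix a target measure $\nu\in\P_2(\R)$. With the normalization of \cite{HBGS},
the \emph{MMD functional} of the negative distance kernel $K(x,y)=-|x-y|$ is
\[
  \F_\nu(\mu)\coloneqq
  -\frac12\int_\R\int_\R|x-y|\,\d(\mu-\nu)(x)\,\d(\mu-\nu)(y).
\]
In terms of the \emph{interaction energy}
$\mathcal E(\mu)\coloneqq-\frac12\iint|x-y|\,\d\mu(x)\,\d\mu(y)$, it reads
\begin{equation}\label{eq:decomp}
  \F_\nu(\mu)=\mathcal E(\mu)+\mathcal E(\nu)
  +\int_\R\int_\R|x-y|\,\d\mu(x)\,\d\nu(y).
\end{equation}

\section{MMD Flows on the Line}\label{sec:mmd}
The quantile representation of $\F_\nu$ from \cite[Lem.~1]{HBGS}, see also
\cite[Prop.~2.8]{BCDP}, follows from the case $n=2$ of \eqref{eq:max}.
Moreover, Lemma~\ref{lem:velocity} applies to every Wasserstein gradient flow.
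Uniqueness therefore follows from the standard monotonicity argument in Hilbert
spaces \cite{Bre}, and the appeal to \cite[Thm~11.2.1]{AGS} made in
\cite{HBGS} is not needed for it.

\begin{lemma}\label{lem:mmd}
We have $\F_\nu(\mu)={\rm F}_\nu(Q_\mu)$ with the convex functional
\[
  {\rm F}_\nu(f)\coloneqq\int_0^1(1-2s)\bigl(f(s)+Q_\nu(s)\bigr)\,\d s
  +\int_0^1\!\!\int_0^1|f(s)-Q_\nu(r)|\,\d r\,\d s,\qquad f\in L_2.
\]
Hence $\F_\nu$ is convex along geodesics. At most one Wasserstein gradient flow
of $\F_\nu$ starts at a given $\mu_0\in\P_2(\R)$.
\end{lemma}

\begin{proof}
Since $-\frac12|x-y|=\frac12(x+y)-\max\{x,y\}$, formula \eqref{eq:max} gives
$\mathcal E(\mu)=\int_0^1(1-2s)\,Q_\mu(s)\,\d s$. Together with
\eqref{eq:decomp} and Theorem~\ref{thm:main}ii), this proves the first two
claims.

Let $f_t$ and $g_t$ be the quantile functions of two flows starting at $\mu_0$.
By Lemma~\ref{lem:velocity}, both are locally absolutely continuous in $L_2$,
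and $\partial_tg_t=v_t\circ g_t$ for a.e.\ $t$, where $v_t$ is the field in
\eqref{eq:wgf} for the second flow. Apply \eqref{eq:subdiff} with $\xi=-v_t$ to
the measure with quantile function $g_t+\theta(f_t-g_t)$, $\theta\in(0,1)$.
Convexity and the uniqueness of the optimal plan yield
\[
  \theta\bigl({\rm F}_\nu(f_t)-{\rm F}_\nu(g_t)\bigr)
  \ge{\rm F}_\nu\bigl(g_t+\theta(f_t-g_t)\bigr)-{\rm F}_\nu(g_t)
  \ge\theta\,\langle\partial_tg_t,\,g_t-f_t\rangle+o(\theta).
\]
So $\langle\partial_tg_t,g_t-f_t\rangle\le{\rm F}_\nu(f_t)-{\rm F}_\nu(g_t)$ for
a.e.\ $t$. Adding the same inequality with $f$ and $g$ interchanged, we obtain
$\frac{\d}{\d t}\|g_t-f_t\|_{L_2}^2\le0$. As $\|g_t-f_t\|_{L_2}\to0$ for
$t\downarrow0$, the flows coincide. \qed
\end{proof}

For any $\sigma\in\P_2(\R)$, all two-dimensional marginals of
$(Q_\sigma,Q_{\mu_0},Q_{\mu_1})_\#\lambda$ are optimal plans. The geodesic from
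$\mu_0$ to $\mu_1$ is thus a generalized geodesic with base $\sigma$ in the
sense of \cite[Def.~9.2.2]{AGS}, so $\F_\nu$ is convex along generalized
geodesics as well. We do not reprove the existence of the flow for general
targets $\nu$, for which we refer to \cite{DSBHS,HBGS}. For a Dirac target, the
flow can be written down.

\begin{proposition}[{\cite[Prop.~1]{HBGS}}]\label{prop:dirac}
For $q\in\R$ and $\mu_0\in\P_2(\R)$, exactly one Wasserstein gradient flow of
$\F_{\delta_q}$ starts at $\mu_0$. It is $\gamma(t)=(g_t)_\#\lambda$ with
\[
  g_t(s)\coloneqq
  \begin{cases}
    \min\{Q_{\mu_0}(s)+2st,\ q\},& Q_{\mu_0}(s)\le q,\\
    \max\{Q_{\mu_0}(s)+(2s-2)t,\ q\},& Q_{\mu_0}(s)>q.
  \end{cases}
\]
\end{proposition}

\begin{proof}
Let $t>0$. The number $g_t(s)$ is the point closest to $q$ in the interval
\[
  [\,Q_{\mu_0}(s)+(2s-2)t,\ Q_{\mu_0}(s)+2st\,],
\]
whose end points are strictly increasing in $s$. Hence $g_t$ is non-decreasing
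and takes each value other than $q$ at most once. It follows that
$g_t=Q_{\gamma(t)}$, and that $R_{\gamma(t)}(g_t(s))=s$ whenever $g_t(s)\ne q$.
Define the bounded Borel field
\[
  v_t(x)\coloneqq2R_{\gamma(t)}(x)-1-\sgn(x-q)\quad\text{for }x\ne q,
  \qquad v_t(q)\coloneqq0.
\]
For fixed $s$, the function $t\mapsto g_t(s)$ is $2$-Lipschitz and satisfies
$\partial_tg_t(s)=v_t(g_t(s))$, except at the time when it arrives at $q$.
Thus $\gamma$ is continuous and starts at $\mu_0$. The left-hand side of
\eqref{eq:CE} equals
$\int_0^1\int_0^\infty\frac{\d}{\d t}\varphi(t,g_t(s))\,\d t\,\d s=0$, so
$\gamma$ is locally absolutely continuous.

The integrand of ${\rm F}_{\delta_q}$ is the convex function
$x\mapsto(1-2s)(x+q)+|x-q|$. Its slope is $-2s<0$ for $x<q$ and $2-2s>0$ for
$x>q$. In each of the cases $g_t(s)<q$, $g_t(s)=q$ and $g_t(s)>q$, it therefore
has the subgradient $-v_t(g_t(s))$ at $g_t(s)$. Integration over $s$ gives
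$\partial_tg_t\in-\partial{\rm F}_{\delta_q}(g_t)$ for a.e.\ $t$. By
Theorem~\ref{thm:main}i), $\gamma$ is a Wasserstein gradient flow, and by
Lemma~\ref{lem:mmd} it is the only one starting at $\mu_0$. \qed
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
The following two examples show what Lemma~\ref{lem:velocity} has to cope with.

\subsection{A Flow with a Growing Atom}
Consider the flow from $\mu_0=\delta_{-1}$ to $\delta_0$ studied in
\cite[Sect.~6.1]{HBGS}. Here $g_t(s)=\min\{2st-1,0\}$. For $t>\frac12$, the
measure $\gamma(t)$ has the density $\frac1{2t}$ on $[-1,0)$ and an atom at $0$.
Its velocity is $v_t(x)=(x+1)/t$ on $[-1,0)$ and $v_t(0)=0$. For every $h>0$,
the map $\Id+hv_t$ carries mass across the atom. So $g_t+h\,v_t\circ g_t$ is not
a quantile function, and Theorem~\ref{thm:iso} cannot be applied to it.
In contrast, the maximum of $n$ samples behaves regularly, although ties have
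positive probability for $n\ge2$. By \eqref{eq:max},
\[
  \int\max x\,\d\gamma_t^n(x)=-\frac{(2t)^{-n}}{n+1},\qquad
  \int v_t(\max x)\,\d\gamma_t^n(x)=\frac{2n\,(2t)^{-n-1}}{n+1}.
\]
The second expression is the derivative of the first, as stated in
\eqref{eq:maxflow}.

\subsection{A Curve without Velocity Field}
For $\gamma(t)\coloneqq\mathrm e^{-t}\delta_0+(1-\mathrm e^{-t})\delta_1$, the
quantile function is the indicator function of $(\mathrm e^{-t},1)$. Its
pointwise time derivative vanishes for $s\ne\mathrm e^{-t}$, so it solves the
subgradient equation for ${\rm F}=0$. But $\gamma$ is not constant and hence not
a gradient flow of $\F=0$. Thus the pointwise derivative alone does not control
the curve. The integral representation \eqref{eq:velocity} has to come from the
continuity equation.

\section{Conclusions}\label{sec:conc}
We have proved the passage from $L_2$ subgradient flows of quantile functions
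to Wasserstein gradient flows under the hypotheses of \cite{HBGS}. The main
step, that quantiles follow the velocity field, needs only the product rule,
dominated convergence and polynomial approximation. The same step reduces the
uniqueness of MMD flows with the negative distance kernel to a Hilbert space
computation. The argument relies on the order of the real line through the
maximum, and we make no claim about higher dimensions.

\end{document}
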